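# A GAP THEOREM FOR THE FITZPATRICK FAMILY OF A SUBDIFFERENTIAL IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex functions representing a maximal monotone operator $T$ form a family with a smallest element $\Phi_T$ and a biggest element $\eta_T$, both above the duality product $\pi$. Burachik and Fitzpatrick showed that these two elements coincide when $T$ is the subdifferential of a proper lower semicontinuous sublinear function. We prove that, in finite dimensions, a much weaker comparison already forces them to coincide. If $T$ is a maximal monotone operator on $\mathbb R^n$ which is 3-cyclically monotone (for instance, a subdifferential), and $\eta_T-\pi\le\lambda(\Phi_T-\pi)$ for some $\lambda<2$, then $\eta_T=\Phi_T$. In particular, a finite convex function on $\mathbb R^n$ whose subdifferential satisfies this inequality is sublinear up to a translation and an additive constant. The threshold $2$ is the best one that is valid in all dimensions.

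*2020 Mathematics Subject Classification.* 47H05, 26B25, 49J53.

*Key words and phrases.* Fitzpatrick function, subdifferentials, sublinear functions, maximal monotone operators, unique representation.

## 1. Introduction and Motivation

Let $T:X\rightrightarrows X^*$ be a maximal monotone operator on a Banach space, with graph $G(T)$, and write $\pi(x,v):=\langle x,v\rangle$. Fitzpatrick [7] associated to $T$ the family
$$
\mathcal F(T):=\{h:X\times X^*\to\mathbb R\cup\{+\infty\}\mid h\text{ convex and closed},\ h\ge\pi,\ h=\pi\text{ on }G(T)\}.
$$
This family has a smallest element $\Phi_T$ and a biggest element $\eta_T$ [7, 6]. When $T=\partial f$, it also contains $(f\oplus f^*)(x,v):=f(x)+f^*(v)$.

Burachik and Fitzpatrick [5, Theorem 3.1] proved that $\mathcal F(\partial\psi)$ is a singleton for every proper lower semicontinuous sublinear $\psi$. The reflexive case had been noted by Penot [9]. The same conclusion holds for normal cone operators [2] and for continuous skew linear operators [3].

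Converse results are due to Armeniakos and Daniilidis [1]. They proved that a 3-cyclically monotone operator whose family is a singleton must be a subdifferential. They also showed that $\mathcal F(\partial f)$ is a singleton exactly when $f$ is, up to a translation and an affine term, the sum of the support function and the indicator function of suitably related convex sets. This description holds in $\mathbb R^n$, and in spaces with the Radon–Nikodým property under interiority assumptions.

All of these results concern the exact equality $\eta_T=\Phi_T$. We ask how small the family can be when it is not a singleton. Since its elements agree with $\pi$ on $G(T)$, we measure its size by
$$
\lambda(T):=\inf\{\lambda\ge1\mid \eta_T-\pi\le\lambda(\Phi_T-\pi)\}\in[1,+\infty]. \tag{1}
$$
The infimum is attained when it is finite, and $\lambda(T)=1$ means that $\mathcal F(T)$ has only one element. Our main result is that, for every 3-cyclically monotone maximal monotone operator on $\mathbb R^n$,
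$$
\text{either}\quad\lambda(T)=1\quad\text{or}\quad\lambda(T)\ge2 .
$$
No assumption is made on the domain or the range of $T$. Thus, in $\mathbb R^n$, the equality assumed in the converse theorems of [1] can be replaced by a comparison up to any factor less than $2$. Unlike the theorem of [5], our result is finite-dimensional: its proof uses the dimension of faces and Lebesgue measure.

Section 2 fixes the notation and contains two lemmas. Section 3 proves the main theorem, together with a variant for subdifferentials in which the factor less than $2$ is required only of $f\oplus f^*$. In Section 4 we give, for each $n$, a piecewise linear convex function $f$ on $\mathbb R^n$ with $2\le\lambda(\partial f)\le2+2/n$.

## 2. Preliminaries

From now on $T$ is a maximal monotone operator on $\mathbb R^n$, and we write $G$, $\Phi$, $\eta$ for $G(T)$, $\Phi_T$, $\eta_T$. Put $[(x,v),(x',v')]:=\langle x,v'\rangle+\langle x',v\rangle$. Then [7, 6]
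$$
\Phi(w)=\sup_{g\in G}\{[w,g]-\pi(g)\}=\pi(w)-\inf_{g\in G}\pi(w-g),\qquad
\eta(z)=\sup_w\{[z,w]-\Phi(w)\}, \tag{2}
$$
and $\operatorname{epi}\eta$ is the closed convex hull of $\operatorname{epi}(\pi+\delta_G)$. Here $\delta_C$, $\sigma_C$, $\operatorname{ext}C$ and $\operatorname{rec}C$ denote the indicator function, the support function, the set of extreme points and the recession cone of $C$. Lebesgue outer measure is denoted by $|\cdot|$. Translating $G$ translates the functions $h-\pi$, $h\in\mathcal F(T)$, and so leaves $\lambda(T)$ unchanged. If $\mathcal F(T)$ has an element of the form $f\oplus\varphi$, then $T=\partial f$ and $\varphi=f^*$ [6].

We use the following facts, for both $T$ and $T^{-1}$ (see [11, Chapter 12]). The graph $G$ is closed and the values of $T$ are convex. The set $\operatorname{dom}T$ contains the relative interior of its convex hull, and $T$ is locally bounded on $\operatorname{int}\operatorname{dom}T$. For $y\in\operatorname{dom}T$,
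$$
\operatorname{rec}Ty=\{r\mid\langle p-y,r\rangle\le0\ \text{ for all }p\in\operatorname{dom}T\}. \tag{3}
$$
In particular, $Ty$ contains no line if $\operatorname{dom}T$ has nonempty interior.

Let $C$ be a nonempty closed convex set in a Euclidean space. Every extreme point of $C$ is a limit of exposed points [10, Theorem 18.6]. If $C$ contains no line, then $C=\operatorname{conv}\operatorname{ext}C+\operatorname{rec}C$ [10, Theorem 18.5]. If $\xi$ exposes a point of $C$, then the sets $\{c\in C\mid\langle\xi,c\rangle\ge t\}$ are compact [10, Corollary 8.7.1].

**Definition 2.1.** A point $g\in G$ is a *foot* of $w$ if it attains the first supremum in (2), that is, if it minimizes $\pi(w-\cdot)$ over $G$.

These maximizers are also the main tool in [1]. If $g=(y,u)$ is a foot of $w$, then $(u,y)\in\partial\Phi(w)$, and (2) gives
$$
\eta(z)\ge\pi(g)+[z-g,w]\quad\text{for all }z. \tag{4}
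$$

Recall that $T$ is *3-cyclically monotone* if
$$
\langle y_2-y_1,u_1\rangle+\langle y_3-y_2,u_2\rangle+\langle y_1-y_3,u_3\rangle\le0
$$
for all $(y_i,u_i)\in G$. This holds for subdifferentials, and it passes from $T$ to $T^{-1}$. The next lemma collects standard consequences (compare [4, Chapters 22 and 25]).

**Lemma 2.1.** *Let $T$ be 3-cyclically monotone.*

*(i) $\operatorname{dom}T\times\operatorname{ran}T\subset\operatorname{dom}\Phi$.*

*(ii) Each $(y,u)\in G$ is a foot of every point of $T^{-1}u\times Ty$.*

*(iii) If $(x,u),(y,v)\in G$ and $\langle x-y,u-v\rangle=0$, then $(x,v),(y,u)\in G$.*

*(iv) $Ty\cap Ty'$ is a face of $Ty$. Hence an extreme point of $Ty$ which belongs to $Ty'$ is an extreme point of $Ty'$.*

*Proof.* Let $(x,u),(y,v)\in G$. Apply the definition to $(y,v)$, an arbitrary point of $G$, and $(x,u)$. This gives
$$
\Phi(x,v)\le\langle y,v\rangle+\langle x-y,u\rangle ,
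$$
which proves (i) and (ii). In (iii) the right-hand side equals $\langle x,v\rangle$, so $(x,v)\in G$ by maximality, and $(y,u)\in G$ by symmetry. For (iv), let $u'\in Ty\cap Ty'$. The affine function $u\mapsto\langle y-y',u-u'\rangle$ is nonnegative on $Ty$ and nonpositive on $Ty'$. By (iii), its zero set in $Ty$ is $Ty\cap Ty'$. ∎

The second lemma turns a comparison with $\Phi$ into information on the graph.

**Lemma 2.2.** *Let $T$ be 3-cyclically monotone, and suppose that its domain and range have nonempty interior. Let $h\in\mathcal F(T)$ and $\theta\ge1$ satisfy $h-\pi\le\theta(\Phi-\pi)$. Let $g=(y,u)\in G$ and $w$ be such that*
$$
h(z)\ge\pi(g)+[z-g,w]\quad\text{for all }z. \tag{5}
$$
*Then*
$$
g+\frac{w-g}{\theta}=\sum_{i=1}^N t_i(a_i,b_i)+(r,r'),
$$
*where $t_i>0$, $\sum t_i=1$, $(a_i,b_i)\in G\cap(T^{-1}u\times Ty)$, $r\in\operatorname{rec}T^{-1}u$ and $r'\in\operatorname{rec}Ty$. In particular, $g+s(w-g)\in T^{-1}u\times Ty$ for $0\le s\le1/\theta$.*

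*Proof.* After a translation, $g=0$. Then $\eta\ge\Phi\ge0$ and $\eta(0)=\Phi(0)=0$. For every $z$ and $t\in(0,1]$,
$$
\Phi(z)\ge\frac{\Phi(tz)}t\ge\frac{h(tz)}{\theta t}+\Big(1-\frac1\theta\Big)t\,\pi(z)\ge[z,w/\theta]+\Big(1-\frac1\theta\Big)t\,\pi(z).
$$
Letting $t\to0$ and using (2), we see that $w/\theta$ belongs to the closed convex set $C:=\{\eta=0\}$.

If $(r,r')\in\operatorname{rec}C$, then (2) gives $[z,(r,r')]\le0$ for all $z\in\operatorname{dom}\Phi$. By Lemma 2.1(i), we may take $z$ in $\operatorname{dom}T\times\{0\}$ or in $\{0\}\times\operatorname{ran}T$. Then (3) shows that $r'\in\operatorname{rec}T0$ and $r\in\operatorname{rec}T^{-1}0$. In particular, $C$ contains no line. It remains to show that $\operatorname{ext}C\subset G\cap(T^{-1}0\times T0)$.

We first check that the closed set $S:=\operatorname{epi}(\pi+\delta_G)$ contains every exposed point $p$ of $\operatorname{epi}\eta$. Let $\ell$ be an affine function which is nonnegative on $\operatorname{epi}\eta$ and vanishes there only at $p$. Suppose that $S$ misses a closed ball centered at $p$. By compactness and convexity, $\ell$ has a positive lower bound on the part of $\operatorname{epi}\eta$ outside this ball. The same bound then holds on $\operatorname{cl}\operatorname{conv}S=\operatorname{epi}\eta$, which is absurd. So $S$ contains all exposed points of $\operatorname{epi}\eta$, and hence all extreme points.

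If $z\in\operatorname{ext}C$, then $(z,0)$ is an extreme point of $\operatorname{epi}\eta$. Therefore $z\in G$ and $\pi(z)=\eta(z)=0$. Lemma 2.1(iii) now gives $z\in T^{-1}0\times T0$. ∎

For subdifferentials and $\theta=1$, the last assertion, applied to a foot, corresponds to [1, Proposition 4.1].

## 3. A condition under which $\mathcal F(T)$ has only one element

**Theorem 3.1.** *Let $T$ be a maximal monotone operator on $\mathbb R^n$. Assume one of the following.*

*(a) $T$ is 3-cyclically monotone and $\lambda(T)<2$.*

*(b) $T=\partial f$ for a proper lower semicontinuous convex $f$, $\lambda(T)<+\infty$, and $f\oplus f^*-\pi\le\lambda(\Phi_T-\pi)$ for some $\lambda\in[1,2)$.*

*Then $\mathcal F(T)$ has only one element, and this element is separable. Moreover,*
$$
T=\partial\big(\psi(\cdot-y_0)+\delta_{\operatorname{cl}\operatorname{dom}T}\big)
$$
*for some $y_0\in\mathbb R^n$ and some proper lower semicontinuous sublinear function $\psi$.*

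*Proof.* Put $\mu:=\lambda(T)$. In case (a) let $h:=\eta$ and $\lambda:=\mu$. In case (b) let $h:=f\oplus f^*$. In both cases $T$ is 3-cyclically monotone and
$$
h-\pi\le\lambda(\Phi-\pi),\qquad\eta-\pi\le\mu(\Phi-\pi),\qquad\lambda<2,\quad\mu<+\infty. \tag{6}
$$
Also, (5) holds whenever $g=(y,u)\in G$ and $w\in T^{-1}u\times Ty$. This follows from Lemma 2.1(ii) and (4) in case (a), and from the subgradient inequalities for $f$ and $f^*$ in case (b). The hypotheses are symmetric in $T$ and $T^{-1}$, so each statement below also holds with the two variables exchanged.

We split the graph into classes, and then show that there is only one class. The steps are as follows.

(Step 1.) We may assume that $U:=\operatorname{int}\operatorname{dom}T$ and $V:=\operatorname{int}\operatorname{ran}T$ are nonempty.

(Step 2.) If $(y,u)\in G$, then $\operatorname{ext}T^{-1}u\times\operatorname{ext}Ty\subset G$.

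(Step 3.) The graph splits into classes $c$, which induce partitions $\{U_c\}$ of $U$ and $\{V_c\}$ of $V$.

(Step 4.) Almost every point of $U\times V$ has a foot in a *thick* class, meaning one with $|U_c|>0$ and $|V_c|>0$.

(Step 5.) If $c$ is thick, then $U_c$ and $V_c$ have nonempty interior.

(Step 6.) If $x\in\operatorname{int}U_c$, $u_0\in Tx$ and $v\in V$, then $u_0+t(v-u_0)\in\operatorname{int}V_c$ for all small $t>0$.

(Step 7.) If $c$ is thick, then $V_c=V$, and the theorem follows.

*Proof of Step 1.* Translate $G$ so that $0\in T0$. Put
$$
X_1:=\operatorname{span}\operatorname{dom}T,\qquad X_0:=(\operatorname{ran}T)^\perp,\qquad H:=X_1\cap X_0^\perp .
$$
By maximality, $G$ is invariant under translations by $X_0\times\{0\}$ and by $\{0\}\times X_1^\perp$. Hence $X_0\subset X_1$ and $G=G_0+(X_0\times X_1^\perp)$, where $G_0:=G\cap(H\times H)$. The set $G_0$ is the graph of a 3-cyclically monotone maximal monotone operator $T_0$ on $H$. The domain and range of $T_0$ contain $0$ and span $H$, so they have nonempty interior in $H$.

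By (2), the functions $\Phi_T$ and $\eta_T$ are $+\infty$ outside $X_1\times X_0^\perp$. On that subspace they are $\Phi_{T_0}$ and $\eta_{T_0}$ composed with the orthogonal projection onto $H\times H$. Thus $\lambda(T_0)=\lambda(T)$. In case (b), $\operatorname{dom}f\subset X_1$ and $f$ is constant along $X_0$, so that $(f|_H)^*=f^*|_H$ and $T_0=\partial(f|_H)$. Therefore the hypotheses pass from $T$ to $T_0$, and the conclusions pass from $T_0$ to $T$. The case $H=\{0\}$ is trivial.

We assume from now on that the open convex sets $U$ and $V$ are nonempty. By Lemma 2.1(i) and (6),
$$
\operatorname{dom}T\times\operatorname{ran}T\subset\operatorname{dom}\Phi=\operatorname{dom}\eta\subset\operatorname{cl}U\times\operatorname{cl}V. \tag{7}
$$
Every $w\in U\times V$ has a foot. Indeed, if $\Phi\le M$ on the closed ball of radius $\varepsilon$ around $w$, then $[w,g]-\pi(g)\le M-\varepsilon\|g\|$ for all $g$ in the closed set $G$.

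*Proof of Step 2.* This is the only step that uses $\lambda<2$. Let $y'\in\operatorname{ext}T^{-1}u$. Since $Ty'$ is closed, it suffices to show that it contains each exposed point $u'$ of $Ty$. Let $\xi$ expose $u'$, and suppose that $u'\notin Ty'$.

Replace $u$ by a maximizer of $\langle\xi,\cdot\rangle$ over $Ty\cap Ty'$. By Lemma 2.1(iv), we still have $y'\in\operatorname{ext}T^{-1}u$. Call $b\in Ty$ *improving* if $\langle\xi,b-u\rangle>0$. The point $u'$ is improving, and no improving point belongs to $Ty'$.

Among the faces of $Ty$ which contain $u$ and an improving point, choose one, $F$, of least dimension. Let $b$ maximize $\langle\xi,\cdot\rangle$ over $F$, and put
$$
A:=\{a\in T^{-1}u\mid F\subset Ta\}.
$$
The set $A$ is closed, contains $y$, and does not contain $y'$. Hence some exposed point $a$ of $T^{-1}u$ lies outside $A$. Let $\zeta$ expose $a$, and let $\bar a$ maximize $\langle\cdot,\zeta\rangle$ over $A$. Rescale $\xi$ and $\zeta$ so that
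$$
\langle\xi,b-u\rangle=\langle a-\bar a,\zeta\rangle=1 .
$$
Apply Lemma 2.2 with $\theta=\lambda$, $g=(\bar a,u)$ and $w=(a,b)$. We obtain
$$
\Big(\bar a+\frac{a-\bar a}\lambda,\ u+\frac{b-u}\lambda\Big)=\sum_i t_i(a_i,b_i)+(r,r'),
$$
with $(a_i,b_i)\in G\cap(T^{-1}u\times T\bar a)$, $r\in\operatorname{rec}T^{-1}u$ and $r'\in\operatorname{rec}T\bar a$.

The set $F$ is a face of $Ty\cap T\bar a$, and so of $T\bar a$. It contains $u+(b-u)/\lambda$. Therefore it contains $\sum t_ib_i+\mathbb R_+r'$, and then every $b_i$. Since $\xi$ is bounded above on $F$ and $\zeta$ is bounded above on $T^{-1}u$, we have $\langle\xi,r'\rangle\le0$ and $\langle r,\zeta\rangle\le0$. The numbers $\alpha_i:=\langle a_i-\bar a,\zeta\rangle$ and $\beta_i:=\langle\xi,b_i-u\rangle$ thus satisfy
$$
\alpha_i\le1,\qquad\beta_i\le1,\qquad\sum_i t_i(\alpha_i+\beta_i)\ge\frac2\lambda>1. \tag{8}
$$
Suppose that $\beta_i>0$. Then $F\cap Ta_i$ is a face of $Ty$ containing $u$ and the improving point $b_i$. By minimality it equals $F$. So $a_i\in A$, and $\alpha_i\le0$. It follows that $\alpha_i+\beta_i\le1$ for every $i$, contradicting (8).

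*Proof of Step 3.* Call $(y,u)\in G$ an *extreme pair* if $y\in\operatorname{ext}T^{-1}u$ and $u\in\operatorname{ext}Ty$. For any $(y,u)\in G$, the set
$$
R(y,u):=\operatorname{ext}T^{-1}u\times\operatorname{ext}Ty
$$
is nonempty. By Step 2 and Lemma 2.1(iv), each of its points $(y',u')$ is an extreme pair and satisfies $R(y,u)\subset R(y',u')$. If $(y,u)$ is itself an extreme pair, then $(y,u)\in R(y',u')$, and the two rectangles coincide.

So the extreme pairs are partitioned into rectangles $Y_c\times W_c$. Here $W_c=\operatorname{ext}Ty$ for each $y\in Y_c$, and $Y_c=\operatorname{ext}T^{-1}u$ for each $u\in W_c$. In particular, the sets $Y_c$ are pairwise disjoint, and so are the sets $W_c$.

For an arbitrary $(y,u)\in G$, the set $R(y,u)$ lies in exactly one $Y_c\times W_c$. The index $c$ is determined by $y$ alone, and also by $u$ alone. We call it the *class* of $y$, of $u$, and of $(y,u)$. Let $U_c$ and $V_c$ be the sets of points of class $c$ in $U$ and in $V$. Put
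$$
K_c:=\operatorname{cl}\operatorname{conv}Y_c,\qquad L_c:=\operatorname{cl}\operatorname{conv}W_c .
$$
The values of $T$ and $T^{-1}$ are closed and convex, so $K_c\times L_c\subset G$, and its points are of class $c$. By monotonicity,
$$
\langle y-y',u-u'\rangle=0\qquad(y,y'\in K_c,\ u,u'\in L_c). \tag{9}
$$
The description of a closed convex set by its extreme points gives
$$
T^{-1}u=K_c+\operatorname{rec}T^{-1}u\quad(u\in L_c),\qquad Tx\subset L_c\quad(x\in U_c). \tag{10}
$$
Thus $U_c=\{x\in U\mid Tx\cap L_c\ne\emptyset\}$. This set is closed in $U$, because $T$ is locally bounded there. Moreover,
$$
(1-s)K_c+sU_c\subset U_c\qquad(0<s\le1), \tag{11}
$$
since for $x\in U_c$ and $u\in Tx$ the convex set $T^{-1}u$ contains both $x$ and $K_c$.

Now let $w=(x,v)\in U\times V$ have a foot $(y,u)$ of class $c$. By (4), Lemma 2.2 applies to $\eta$ with $\theta=\mu$. It gives
$$
(1-s)y+sx\in T^{-1}u\cap U_c,\qquad(1-s)u+sv\in Ty\cap V_c\qquad(0<s\le1/\mu). \tag{12}
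$$
In particular $(y,u)\in K_c\times L_c$, by (10). Fix $(y_c,u_c)\in K_c\times L_c$. By (9), every $g=(y,u)\in K_c\times L_c$ satisfies
$$
[w,g]-\pi(g)=\langle x-y_c,u\rangle+\langle y,v-u_c\rangle+\langle y_c,u_c\rangle. \tag{13}
$$
This proves the following.

$(\ast)$ *If $(x,v)\in U\times V$ has a foot of class $c$, then its feet of class $c$ are exactly the pairs $(y,u)$ in which $y$ maximizes $\langle\cdot,v-u_c\rangle$ over $K_c$ and $u$ maximizes $\langle x-y_c,\cdot\rangle$ over $L_c$.*

*Proof of Step 4.* Let $Z:=\bigcup_cU_c\times V_c$. By (10), a point $(a,b)\in U\times V$ belongs to $Z$ if and only if $G$ meets $T^{-1}b\times Ta$. By local boundedness, $Z$ is closed in $U\times V$.

Only countably many classes have $|V_c|>0$. If we remove their products $U_c\times V_c$ from $Z$, we are left with a Borel set whose section over each $a\in U$ is null. By Fubini's theorem this set is null. Hence the union $Z_0$ of the sets $U_c\times V_c$ over all classes that are not thick is null.

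Let $\Omega$ be the set of points of $U\times V$ at which $\Phi$ is differentiable. It has full measure in $U\times V$. Each $w\in\Omega$ has a unique foot $g(w)$, which is $\nabla\Phi(w)$ with its components exchanged. By the theorem of Alexandrov and Mignot ([8], [11, Chapters 12 and 13]), the gradient of a finite convex function on an open set is differentiable almost everywhere, relative to the set where it exists. So $g'(w)$ exists in this sense for almost every $w$.

For each such $w$, the polynomial $s\mapsto\det((1-s)g'(w)+sI)$ equals $1$ at $s=1$, and so has finitely many zeros. By Fubini's theorem we can fix, for the rest of the proof, a number $s\in(0,1/\mu]$ such that
$$
J(w):=(1-s)g(w)+sw
$$
has an invertible derivative at almost every $w\in\Omega$. Each such $w$ belongs, for some integer $j$, to
$$
\Omega_j:=\{w\in\Omega\mid\|J(w')-J(w)\|\ge\|w'-w\|/j\ \text{ for all }w'\in\Omega\text{ with }\|w'-w\|<1/j\}.
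$$
On a subset of $\Omega_j$ of diameter less than $1/j$, the map $J$ has a Lipschitz inverse. Therefore $J^{-1}(Z_0)$ is null. By (12), $J(w)\in U_c\times V_c$, where $c$ is the class of $g(w)$. This proves Step 4. In particular, thick classes exist, and there are at most countably many.

*Proof of Step 5.* Let $c$ be thick. By Fubini's theorem there are $v_0\in V_c$ and a compact set $S\subset U_c$ with $|S|>0$ and $S\times\{v_0\}\subset\Omega$. Pick $\bar y\in T^{-1}v_0\subset K_c$. For $x\in S$ and $u\in Tx\subset L_c$, the pair $(\bar y,u)$ is a foot of $(x,v_0)$ by Lemma 2.1(ii), and it is the only one.

By (11), the compact set $S_0:=(1-s)\bar y+sS$ is contained in $U_c$. Choose $\varepsilon>0$ so small that its closed $\varepsilon$-neighborhood $S_\varepsilon$ satisfies
$$
|S_\varepsilon\setminus S_0|<s^n|S|. \tag{14}
$$
The map $\partial\Phi$ is locally bounded and upper semicontinuous on $U\times V$, and $S$ is compact. So there is an open ball $O\subset V$ around $v_0$ such that the feet $(y,u)$ of all points of $S\times O$ lie in a bounded set and satisfy $\|y-\bar y\|\le\varepsilon$.

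By Step 4, almost every $v\in O$ has the property that $(x,v)$ has a foot in a thick class for almost every $x\in S$. Fix such a $v$. For each thick class $d$, let $S^d$ be the set of $x\in S$ for which $(x,v)$ has a foot of class $d$. We claim that $S^c\ne\emptyset$.

If $S^d\neq\emptyset$, then by $(\ast)$ there is a single point $y^d$ which is the first component of a foot of $(x,v)$ for every $x\in S^d$. By (12),
$$
(1-s)y^d+sS^d\subset U_d\cap S_\varepsilon .
$$
The sets $U_d$ are disjoint Borel sets, and they miss $S_0$ when $d\ne c$. If $S^c$ were empty, summing over the thick classes $d\neq c$ would give
$$
s^n|S|\le\sum_{d\ne c}s^n|S^d|\le\sum_{d\ne c}|U_d\cap S_\varepsilon|\le|S_\varepsilon\setminus S_0|,
$$
contrary to (14). This proves the claim.

Hence, for almost every $v\in O$, there is $(y,u)\in K_c\times L_c$, in a bounded set independent of $v$, such that $b:=(1-s)u+sv\in Ty$. Fix $\bar u$ in the relative interior of $L_c$. For a small $\tau\in(0,1)$, independent of $v$, the point
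$$
\tilde u:=\bar u+\frac{\tau(1-s)}{1-\tau}(\bar u-u)
$$
belongs to $L_c\subset Ty$. Then
$$
\bar u+\tau s(v-\bar u)=\tau b+(1-\tau)\tilde u\in Ty\cap V\subset V_c .
$$
Since $V_c$ is closed in $V$, it contains the open ball $\bar u+\tau s(O-\bar u)$. By symmetry, $U_c$ also has nonempty interior.

*Proof of Step 6.* Take any sequences $v_j\to v$ in $V$ and $t_j\to0$ in $(0,1]$. Let $(y_j,u_j)$ be a foot of
$$
w_j:=(x,\,u_0+t_j(v_j-u_0))\in U\times V,
$$
and put $m_j:=\langle y_j-x,u_j-u_0\rangle\ge0$. For $a\in T^{-1}u_0$, the inequality $\pi(w_j-(y_j,u_j))\le\pi(w_j-(a,u_0))$ reads
$$
m_j\le t_j\langle y_j-a,v_j-u_0\rangle. \tag{15}
$$
Taking $a=x$ gives $m_j\le\langle y_j-x,v_j-u_0\rangle$. Hence, by (2), for all $v'$ and $x'$,
$$
(\Phi-\pi)(x,v')\ge\langle y_j-x,v'-u_0\rangle-m_j\ge\langle y_j-x,v'-v_j\rangle,
$$
$$
(\Phi-\pi)(x',u_0)\ge\langle x'-x,u_j-u_0\rangle-m_j .
$$
By (7) and the convexity of $\Phi$, the left-hand sides are bounded for $v'$ near $v$ and $x'$ near $x$. The first inequality shows that $(y_j)$ is bounded. Then $m_j\to0$ by (15), and the second inequality shows that $(u_j)$ is bounded.

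Let $(\hat y,\hat u)$ be a cluster point of $(y_j,u_j)$. It belongs to $G$ and satisfies $\langle\hat y-x,\hat u-u_0\rangle=0$. So $\hat y\in T^{-1}u_0$, by Lemma 2.1(iii). By (10), $\hat y=p+r$ with $p\in K_c$ and $r\in\operatorname{rec}T^{-1}u_0$. Taking $a=p$ in (15), dividing by $t_j$ and passing to the limit, we get $\langle r,v-u_0\rangle\ge0$. Since $v$ is interior to $\operatorname{ran}T$, (3) forces $r=0$. Thus $\hat y\in K_c$, and $(1-s)\hat y+sx\in\operatorname{int}U_c$ by (11).

This holds for every cluster point, so $(1-s)y_j+sx\in U_c$ for all large $j$. By (12), the foot $(y_j,u_j)$ is then of class $c$. By monotonicity, $u_0$ maximizes $\langle x-y_c,\cdot\rangle$ over $L_c$. So $(y_j,u_0)$ is also a foot of $w_j$, by $(\ast)$. Applying (12) to this foot, we obtain
$$
u_0+st_j(v_j-u_0)\in V_c\quad\text{for all large }j.
$$
The two sequences were arbitrary. Hence there is $\varepsilon>0$ such that $u_0+t(v'-u_0)\in V_c$ whenever $0<t<\varepsilon$ and $\|v'-v\|<\varepsilon$. This proves Step 6.

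*Proof of Step 7.* Let $c$ be thick and let $v\in V$. By Steps 5 and 6, there are $u_0\in L_c$ and $t>0$ such that $v':=u_0+t(v-u_0)\in\operatorname{int}V_c$. Pick $y\in T^{-1}v'\subset K_c$. We show that $v\in Ty$.

Let $x\in U$. By Step 6 for $T^{-1}$, there is $\tau>0$ with $x':=y+\tau(x-y)\in U_c$. Pick $u\in Tx'\subset L_c$. By (10), $x'=p+r$ with $p\in K_c$ and $r\in\operatorname{rec}T^{-1}u$. Using (3), then (9), and then monotonicity for the pairs $(p,u_0)$ and $(y,v')$, we get
$$
\tau\langle x-y,v-u\rangle\le\langle p-y,v-u\rangle=\langle p-y,v-u_0\rangle=\frac1t\langle p-y,v'-u_0\rangle\le0 .
$$
Since $u\in L_c\subset Ty$, it follows that $\langle\xi,v\rangle\le\sigma_{Ty}(\xi)$ for every $\xi$ in the open convex cone $Q$ generated by $U-y$.

The function $\sigma_{Ty}$ is finite on $Q$ by monotonicity, and its domain lies in $\operatorname{cl}Q$ by (3). For $\xi$ in this domain, $\xi_0\in Q$ and $\varepsilon>0$, we have $\xi+\varepsilon\xi_0\in Q$, and so
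$$
\langle\xi+\varepsilon\xi_0,v\rangle\le\sigma_{Ty}(\xi)+\varepsilon\sigma_{Ty}(\xi_0).
$$
Letting $\varepsilon\to0$ gives $\langle\cdot,v\rangle\le\sigma_{Ty}$ everywhere. Thus $v\in Ty$, and $V_c=V$.

By (12), all feet of points of $U\times V$ are now of class $c$. By (13), $\Phi$ agrees on $U\times V$ with $f_0\oplus\varphi$, where
$$
f_0:=\sigma_{L_c}(\cdot-y_c)+\delta_{\operatorname{cl}U},\qquad\varphi:=\sigma_{K_c}(\cdot-u_c)+\langle y_c,u_c\rangle+\delta_{\operatorname{cl}V}.
$$
The functions $\Phi$ and $f_0\oplus\varphi$ are closed and convex, and by (7) their domains have the same interior $U\times V$. So they are equal [10, Corollary 7.3.4]. As recalled in Section 2, this implies $T=\partial f_0$ and $\varphi=f_0^*$. Finally, (2) gives $\eta=f_0^{**}\oplus f_0^*=\Phi$. The theorem follows, with $\psi=\sigma_{L_c}$ and $y_0=y_c$. ∎

For finite functions we obtain a quantitative converse to the theorem of Burachik and Fitzpatrick.

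**Corollary 3.1.** *For a convex function $f:\mathbb R^n\to\mathbb R$, the following are equivalent.*

*(i) $f(y_0+\cdot)-f(y_0)$ is sublinear for some $y_0$.*

*(ii) $\mathcal F(\partial f)$ has only one element.*

*(iii) $\lambda(\partial f)<2$.*

*Proof.* By [5, Theorem 3.1] and a translation, (i) implies (ii). Clearly (ii) implies (iii). If (iii) holds, Theorem 3.1 gives $\partial f=\partial(\psi(\cdot-y_0))$ with $\psi$ sublinear. Then $f$ and $\psi(\cdot-y_0)$ differ by a constant [10, Theorem 24.9], which is (i). ∎

**Remark 3.1.** The functions $\Phi_T$ and $\eta_T$ correspond to the biggest and the smallest closed enlargement of $T$ in the sense of [6]:
$$
T^e(\varepsilon,x)=\{v\mid(\Phi_T-\pi)(x,v)\le\varepsilon\},\qquad T^{se}(\varepsilon,x)=\{v\mid(\eta_T-\pi)(x,v)\le\varepsilon\}.
$$
For a 3-cyclically monotone $T$ on $\mathbb R^n$, Theorem 3.1 therefore says the following. If $T^e(\varepsilon,x)\subset T^{se}(\lambda\varepsilon,x)$ for some $\lambda\in[1,2)$ and all $\varepsilon\ge0$ and $x$, then $T^e=T^{se}$.

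## 4. The family $\mathcal F(\partial f)$ for a piecewise linear function

We now show that the number $2$ in Theorem 3.1 cannot be increased.

**Theorem 4.1.** *Let $n\ge1$, let $e_0,\dots,e_n\in\mathbb R^n$ be affinely independent with $\sum_je_j=0$, and let*
$$
f(x):=\max\{0,\ \langle x,e_0\rangle-1,\ \dots,\ \langle x,e_n\rangle-1\}.
$$
*Then*
$$
f\oplus f^*-\pi\le2(\Phi_{\partial f}-\pi),\qquad\eta_{\partial f}-\pi\le\Big(1+\frac1n\Big)(f\oplus f^*-\pi), \tag{16}
$$
*and $2\le\lambda(\partial f)\le2+2/n$.*

*Proof.* Put $m:=n+1$, $h:=f\oplus f^*$, $D:=h-\pi$ and $\Delta:=\operatorname{conv}\{e_0,\dots,e_n\}$. The range of $\partial f$ lies in $\Delta$. If $v\notin\Delta$, choose $r$ with $\langle r,v\rangle>\sigma_\Delta(r)$. Using in (2) the points of $G$ over $tr$, with $t\to+\infty$, we get $\Phi(x,v)=+\infty$. So it suffices to prove (16) on $\mathbb R^n\times\Delta$.

Let $y_i$ be the point with $\langle y_i,e_j\rangle=1$ for all $j\ne i$. Then $\langle y_i,e_i\rangle=-n$, $f(y_i)=0$, and
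$$
\partial f(y_i)=\operatorname{conv}(\{0\}\cup\{e_j\mid j\ne i\}).
$$
Each $v\in\Delta$ has a unique expression $v=\sum_jp_j(v)e_j$ with $\min_jp_j(v)=0$, and $p_*(v):=1-\sum_jp_j(v)$ is nonnegative. If $p_i(v)=0$, then $v\in\partial f(y_i)$. Hence $f^*(v)=\sum_jp_j(v)$. With $d_j(x):=f(x)+1-\langle x,e_j\rangle\ge0$, we obtain
$$
D(x,v)=\sum_jp_j(v)d_j(x)+p_*(v)f(x),\qquad\sum_jd_j(x)=m(f(x)+1). \tag{17}
$$
In particular, $D(x,e_j)=d_j(x)$, $D(x,0)=f(x)$ and $D(y_i,v)=m\,p_i(v)$.

For $w=(x,v)\in\mathbb R^n\times\Delta$, formula (2) gives
$$
\gamma(w):=h(w)-\Phi(w)=\inf_{(y,u)\in G}\{D(x,u)+D(y,v)\}\ge 0.
$$
Suppose that $\gamma:=\gamma(w)>0$, and relabel the $e_j$ so that $p_0(v)=0$. Testing the infimum with $(y_0,0)$ and $(y_0,e_j)$ gives $f(x)\ge\gamma$ and $d_j(x)\ge\gamma$ for $j\ge1$. Since $f(x)>0$, one of the numbers $d_j(x)$ vanishes, and it must be $d_0(x)$. We can now also test with $(y_j,e_0)$ for $j\ge1$. Altogether,
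$$
f(x)\ge\gamma,\qquad d_j(x)\ge\gamma,\qquad p_j(v)\ge\gamma/m\qquad(j\ge1). \tag{18}
$$
The last inequalities imply $n\gamma\le m$. By (17) and (18),
$$
D(w)-\gamma\ge\sum_{j\ge1}p_j(v)(d_j(x)-\gamma)\ge\frac\gamma m\big(m(\gamma+1)-n\gamma\big)\ge\gamma .
$$
Thus $D(w)\le2(D(w)-\gamma(w))$, and this is trivially true when $\gamma(w)=0$. It is the first inequality in (16).

Next let $z=(x',v')\in\mathbb R^n\times\Delta$. By (2),
$$
\eta(z)-h(z)=\sup_{w=(x,v)\in\mathbb R^n\times\Delta}\{\gamma(w)-D(x,v')-D(x',v)\}.
$$
The terms with $\gamma(w)=0$ are nonpositive. Let $\gamma=\gamma(w)>0$, label the $e_j$ as above, and put $\alpha:=p_0(v')$ and $\beta:=\min\{1,d_0(x')/m\}$. From (17) and (18),
$$
D(x,v')\ge\gamma(1-\alpha),\qquad D(x',v)\ge\frac\gamma m\sum_{j\ge1}d_j(x')\ge\gamma(1-\beta),\qquad D(z)\ge m\alpha\beta\ge n\gamma\alpha\beta .
$$
Since $\alpha,\beta\in[0,1]$, it follows that
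$$
\gamma-D(x,v')-D(x',v)\le\gamma(\alpha+\beta-1)\le\gamma\alpha\beta\le D(z)/n .
$$
This proves the second inequality in (16). The two inequalities together give $\lambda(\partial f)\le2+2/n$.

Finally, $f^*(0)=0$ and $f^*(e_j)=1$ for all $j$, so $f^*$ is not affine on its domain. Hence condition (i) of Corollary 3.1 fails, and $\lambda(\partial f)\ge2$. ∎

**Corollary 4.1.** *In Theorem 3.1(a), the number $2$ cannot be replaced by a larger number independent of $n$. In Theorem 3.1(b), the conclusion fails for $\lambda=2$ in every dimension $n\ge1$.*

*Proof.* The subdifferentials in Theorem 4.1 have more than one representing function. They satisfy $\lambda(\partial f)\le2+2/n$ and the first inequality in (16). ∎

For fixed $n$, the best threshold in Theorem 3.1(a) lies between $2$ and $2+2/n$, and we have not determined its exact value. We also leave open whether a gap persists in infinite dimensions, or for maximal monotone operators that are not 3-cyclically monotone.
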